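# A Short Proof of the Restricted Isometry Bound for the Orthogonal Super Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Orthogonal Super Greedy Algorithm, OSGA($s$), selects $s$ columns of a matrix $\Phi$ per iteration. A theorem of Wei and Ye states that it recovers every $K$-sparse signal $x$ from $y=\Phi x$ within $K$ iterations if $s\le K$ and $\delta_{sK}<\frac{\sqrt s}{2\sqrt s+\sqrt K}$. The degenerate case $s=K=1$ has to be excluded. We give a short self-contained proof. For $2\le s\le K$, each iteration is handled by one application of the Restricted Isometry Property and one of Pythagoras' theorem, and the argument needs only the weaker condition $\delta_{sK}<\sqrt{s/(K+s)}$.

**Keywords:** Compressed Sensing; Sparse Recovery; Orthogonal Super Greedy Algorithm; Generalized Orthogonal Matching Pursuit; Restricted Isometry Constant

## 1. Introduction

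A basic problem of compressed sensing is to find a signal $x\in\mathbb R^N$ from measurements $y=\Phi x$, where $\Phi$ is an $M\times N$ matrix with columns $\phi_1,\dots,\phi_N$ and usually $M<N$. The signal is assumed to be $K$-sparse, which means that it has at most $K$ nonzero entries. Recovery guarantees are often expressed through the Restricted Isometry Property (RIP) of Candès and Tao [1]. The isometry constant $\delta_n$ is the least $\delta\ge0$ such that, in the Euclidean norm,

$$(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2\quad\text{for all $n$-sparse } z. \tag{1}$$

We study the following algorithm [6, 11], also called Orthogonal Multi Matching Pursuit or generalized Orthogonal Matching Pursuit. For $s=1$ it is Orthogonal Matching Pursuit (OMP).

**Algorithm: OSGA($s$)**

**Input:** $\Phi$, $y$, $s$.

**Start:** $\Lambda^0=\emptyset$, $x^0=0$, $r^0=y$, $l=0$.

**Iteration:** While $r^l\ne0$:

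1. Choose a set $\Gamma$ of $s$ indices with the largest values of $|\langle r^l,\phi_i\rangle|$, breaking ties arbitrarily, and put $\Lambda^{l+1}=\Lambda^l\cup\Gamma$.
2. Let $x^{l+1}$ minimize $\|y-\Phi z\|$ over the vectors $z$ supported in $\Lambda^{l+1}$.
3. Put $r^{l+1}=y-\Phi x^{l+1}$ and increase $l$ by one.

**Output:** $x^l$.

Several conditions are known to give recovery within $K$ iterations. Liu and Temlyakov [6] obtained $\delta_{sK}<\frac{\sqrt s}{(2+\sqrt2)\sqrt K}$, and Wang, Kwon and Shim [11] obtained $\delta_{sK}<\frac{\sqrt s}{3\sqrt s+\sqrt K}$. The next result is the main theorem of Wei and Ye [13]. The same bound was given by Satpathi, Das and Chakraborty [8].

**Theorem 1.** *Let $1\le s\le K$ and $K\ge2$. If $\delta_{sK}<\frac{\sqrt s}{2\sqrt s+\sqrt K}$, then OSGA($s$) recovers every $K$-sparse $x$ from $y=\Phi x$ in at most $K$ iterations.*

The assumption $K\ge2$ is not written in [13]. It removes only the case $s=K=1$, where the statement is false: the matrix $\Phi=(1\ \ 1)$ has $\delta_1=0$ and gives the same measurement for both coordinate vectors.

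The bound at order $sK$ was refined by Shen, Li, Pan and Li [9] to $\frac{\sqrt s}{1.27\sqrt s+\sqrt K}$. Larger constants are known at order $sK+1$. The condition $\delta_{sK+1}<\frac{\sqrt s}{\sqrt s+\sqrt K}$ appears in [8]. Extending Mo's sharp result for OMP [7], Wen, Zhou, Li and Tang [12] and Chen and Ge [2] proved the following.

**Theorem 2.** *Let $1\le s\le K$. If $\delta_{sK+1}<\sqrt{s/(K+s)}$, then OSGA($s$) recovers every $K$-sparse $x$ from $y=\Phi x$ in at most $K$ iterations.*

Our purpose is a simpler proof of Theorem 1. It uses none of the results above, and it yields the following statement at no extra cost.

**Theorem 3.** *Let $1\le s\le K$. Put $n=sK$ if $s\ge2$, and $n=K+1$ if $s=1$. If*

$$\delta_n<\sqrt{\frac{s}{K+s}},$$

*then OSGA($s$) recovers every $K$-sparse $x$ from $y=\Phi x$ in at most $K$ iterations.*

Because $\sqrt{K+s}<2\sqrt s+\sqrt K$, Theorem 3 contains Theorem 1 for all $s\ge2$. It also contains Theorem 2. For $s=1$, Wei and Ye specialize their theorem using order $K+1$ [13, Theorem 4], and Theorem 3 covers that version too. A few more lines give the case $s=1$ with order $K$, exactly as in Theorem 1.

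Section 2 fixes notation and proves two standard facts. Section 3 contains the proofs of Theorems 3 and 1 and a comparison with earlier arguments.

## 2. Preliminary Lemmas

Throughout, $x$ is $K$-sparse, $T=\operatorname{supp}x$, and $\Phi^*$ is the transpose of $\Phi$. For an index set $S$, the vector $z_S\in\mathbb R^N$ agrees with $z$ on $S$ and is zero elsewhere, and $\Phi_S$ is the submatrix of columns indexed by $S$. The columns need not be normalized.

The first lemma restates (1) in operator form; see also [4, Chapter 6].

**Lemma 1.** *If $\operatorname{supp}u\subset S$ and $|S|\le n$, then $\|u-(\Phi^*\Phi u)_S\|\le\delta_n\|u\|$.*

**Proof.** By (1), the symmetric matrix $I-\Phi_S^*\Phi_S$ has all its eigenvalues in $[-\delta_n,\delta_n]$. Its operator norm is therefore at most $\delta_n$. ∎

The second lemma is the usual observation that one new correct index per iteration is enough.

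**Lemma 2.** *Let $\delta_{sK}<1$. Suppose that the selected set $\Gamma$ meets $T\setminus\Lambda^l$ whenever*

$$r^l\ne0\quad\text{and}\quad|T\setminus\Lambda^l|\le K-l. \tag{2}$$

*Then OSGA($s$) outputs $x$ after at most $K$ iterations.*

**Proof.** By induction, $|T\setminus\Lambda^l|\le K-l$ for every $l$ that the algorithm reaches. Hence it stops at some $l\le K$. At that point $\Phi(x-x^l)=r^l=0$, and $x-x^l$ has at most $sl+(K-l)\le sK$ nonzero entries. By (1), $x^l=x$. ∎

## 3. Proofs of Theorems 3 and 1

Both theorems assume a bound that implies $\delta_{sK}<1$, so we check the hypothesis of Lemma 2. Fix $l$ satisfying (2), and write

$$\Lambda=\Lambda^l,\qquad R=T\setminus\Lambda,\qquad k=|R|,\qquad u=x-x^l,\qquad g=\Phi^*r^l=\Phi^*\Phi u .$$

Thus $|\Lambda|\le sl$ and $l+k\le K$, and $\Gamma$ indexes $s$ entries of $g$ of largest modulus. Since $r^l\neq0$, we have $u\ne0$. Also $k\ge1$, since otherwise $x$ would be admissible in the least squares problem and $r^l$ would vanish. The least squares residual is orthogonal to the columns indexed by $\Lambda$, so

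$$\operatorname{supp}u\subset\Lambda\cup R,\qquad g_\Lambda=0. \tag{3}$$

Lemma 1 says that $g$ is close to $u$ on every small set containing $\Lambda\cup R$. We show that a wrong selection would put too much of $g$ where $u$ is zero.

**Proof of Theorem 3.** Suppose that $\Gamma\cap R=\emptyset$. Take any $B\subset\Gamma$ with $|B|=\min(s,k)$. Since $|g_j|\ge|g_i|$ for all $j\in B$ and $i\in R$, and since $s,k\le K$,

$$\|g_B\|^2\ge\frac{\min(s,k)}{k}\,\|g_R\|^2\ge\frac sK\,\|g_R\|^2. \tag{4}$$

The set $S=\Lambda\cup R\cup B$ has at most $n$ elements. Indeed, $|S|\le sl+2k\le sK$ if $s\ge2$, and $|S|\le l+k+1\le K+1$ if $s=1$.

By (3), $g_S=g_R+g_B$. Moreover, $u-g_R$ is supported in $\Lambda\cup R$, where $g_B$ vanishes. Lemma 1 and Pythagoras' theorem give

$$\delta_n^2\|u\|^2\ \ge\ \|u-g_S\|^2\ =\ \|u-g_R\|^2+\|g_B\|^2. \tag{5}$$

Put $a=\|g_R\|/\|u\|$. By (5), the triangle inequality and (4),

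$$\delta_n^2\ \ge\ (1-a)^2+\frac sK\,a^2\ \ge\ \frac{s}{K+s},$$

because the quadratic is smallest at $a=K/(K+s)$. This contradicts the hypothesis, so $\Gamma$ meets $R$. ∎

**Proof of Theorem 1.** For $s\ge2$, apply Theorem 3. Now let $s=1$ and $\delta=\delta_K$, and suppose that $\Gamma=\{j\}$ with $j\notin R$. Since $|\Lambda\cup R|\le K$, Lemma 1 and (3) give $\|u-g_R\|\le\delta\|u\|$. Hence

$$(1-\delta)\|u\|\le\|g_R\|\le\sqrt K\,|g_j|. \tag{6}$$

In particular $g_j\ne0$, so $j\notin\Lambda$ and $u_j=0$.

Write the $K$-sparse vector $u$ as $v+w$, where $v$ keeps $K-1$ entries of largest modulus. Then $w$ is $1$-sparse and $\|w\|\le\|u\|/\sqrt K$. As $K\ge2$, the sets $\operatorname{supp}v\cup\{j\}$ and $\operatorname{supp}w\cup\{j\}$ have at most $K$ elements each. Apply Lemma 1 to $v$ and $w$ on these sets and read off coordinate $j$:

$$|g_j|\le\delta\|v\|+\delta\|w\|\le\delta\Big(1+\frac1{\sqrt K}\Big)\|u\|.$$

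With (6), this gives $1-\delta\le\delta(\sqrt K+1)$. Thus $\delta\ge\frac1{2+\sqrt K}$, a contradiction. ∎

**Remark 1 (earlier proofs).** The proof in [13] treats the first iteration by a separate lemma from [11]. For later iterations it expands the residual with a pseudo-inverse. It then uses bounds for an inverse Gram matrix, for cross-Gram matrices and for a projected Gram matrix. The proofs of Theorem 2 in [2, 12] extend an identity of Mo [7] for a difference of two squared norms with a specially chosen parameter. None of these tools is needed above.

The closest argument, and the shortest earlier one that we know, is that of [8, Theorem 2]. It writes the residual as the image of a vector supported in $T\cup\Lambda$, as we do in (3), and then estimates the correct and incorrect correlations separately. It assumes order $sK+1$, so its result does not contain Theorem 1 as stated.

The proof of Theorem 3 differs in two ways. First, the single inequality (5) replaces the two estimates, and this also improves the constant. Second, only $\min(s,k)$ of the selected indices are used, which brings the order down to $sK$ for $s\ge2$.

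**Remark 2 (related ideas).** Applying Lemma 1 to the error $x-x^l$ is a familiar step in the analysis of thresholding algorithms; see Foucart [3]. For the related multiple orthogonal least squares algorithm, Kim and Shim [5] gave a condition of order $sK-s+2$. For OMP with $K\ge2$, Wang, Kwon and Shim [10] gave the condition $\delta_K<\frac{\sqrt{K-1}}{\sqrt{K-1}+K}$, which covers the case $s=1$ of Theorem 1. We proved that case directly to keep the paper self-contained.

## 4. Conclusion

The recovery guarantee of Wei and Ye follows from comparing the error $x-x^l$ with the correlation vector $\Phi^*r^l$, using only the definition of the RIP and the orthogonality of the least squares residual. This proves their theorem for all $1\le s\le K$ except $s=K=1$, where it is false. For $2\le s\le K$, the same proof shows that $\delta_{sK}<\sqrt{s/(K+s)}$ is sufficient.
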